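\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\def\bR{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The oracle cost of one extra coefficient in sparse multi-term disjunctive cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One extra coefficient in sparse disjunctive cuts}
\institute{}
\maketitle

\begin{abstract}
Chen and Luedtke separate cuts from the $2^K$-term disjunction on $K$ binary variables by solving one subproblem per term, provided that the cut is supported on those variables. We show that constant cost per term is lost as soon as one more variable may enter the cut. When the terms are accessed only by solving subproblems, exact separation with $s\geq1$ additional free coefficients requires $\Omega((K+s)2^K)$ subproblems in the worst case. This holds for randomized algorithms and for terms whose vertices have polynomial encoding length. Clarkson's sampling method gives a matching upper bound for encoding lengths up to $2^{cK}$, where $c>0$ is a constant. In this range the average cost per term is thus one for $s=0$ and $\Theta(K+s)$ for all $s\geq 1$. The lower bound extends to algorithms that solve arbitrary linear programs over the relaxation. We also show that $\Omega(K2^K)$ subproblems are needed to find the best multiple of a given vector to tilt. The hard instances have exponentially small cut violations.
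\keywords{Disjunctive cuts \and Sparsity \and Oracle complexity \and Lower bounds}
\end{abstract}

\section{Introduction}
We ask how many subproblems must be solved to find a disjunctive cut for a set
\begin{equation}\label{eq:E}
E=\{(\theta,x,z)\in\bR\times\{0,1\}^K\times Z:\theta\geq Q(x,z)\},
\end{equation}
where $Q$ is a polyhedral convex function and $Z$ is $\{0,1\}^s$ or $[0,1]^s$. Sets of this kind describe the recourse cost in Benders decomposition. Fixing $x$ in every possible way, and letting $z$ range over $[0,1]^s$, gives a disjunctive relaxation of $E$ with $2^K$ terms. Optimizing over one term means solving a linear program (LP) of about the size of the recourse problem.

The classical cut-generating LP \cite{balas} contains a copy of the formulation for every term. Perregaard and Balas \cite{pb} replace it by row generation, which optimizes over the terms repeatedly; see also \cite{lps}. Balas and Kazachkov \cite{bk} avoid the repetition by relaxing each term to a cone, at the price of losing some cuts. Chen and Luedtke \cite{cl} keep the terms and restrict the cut. Their $I$-sparse cuts involve only $\theta$ and the variables $I$ that define the disjunction, here $x$. A most violated such cut is found with one subproblem per term. So is their $I$-sparse tilting of a given inequality, in which the other coefficients are fixed but need not be zero. They observe that the cost of row generation is the product of the number of terms and the number of visits to each, and that their restriction removes the second factor.

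It is natural to hope that a few more free coefficients would cost only a few more visits. We prove that they do not. For every $s\geq1$, and for a range of encoding lengths that starts at a polynomial in $K+s$ and ends at $2^{cK}$, the randomized worst-case cost of exact separation is
\[
\Theta\big((K+s)\,2^K\big)\ \text{subproblems}.
\]
The main case is $s=1$. The first additional coefficient costs as much, up to a constant factor, as the first $K$ together. If the additional variable is binary, it can instead be added to $I$, which gives a cut at least as violated from $2^{K+1}$ subproblems. Separation over the weaker disjunction is therefore more expensive than separation over the stronger one, by a factor of order $K$.

The closest earlier lower bound that we know is due to Carmon et al.\ \cite{cjjs}. They show that minimizing the maximum of $T$ Lipschitz convex functions to accuracy $\delta$ takes $\Omega(T\delta^{-2/3})$ evaluations in high dimension, up to logarithmic factors. We borrow their idea of a chain whose links are hidden among many functions and must be found in order. There, as in earlier chain constructions \cite{nem}, each link occupies a new direction in the domain of the functions. When $s=1$, our unknown functions are defined on a line, and the other $K$ coefficients enter linearly with known data. The new ingredient is a chain of length $\Omega(K)$ in this setting. Products of $2^K$ with a continuous complexity also arise in mixed-integer convex minimization \cite{bjkm}. Those bounds come from the cost of optimizing over a single term, which is one call in our model.

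Our bounds count oracle calls. They do not apply to algorithms that read an explicit formulation of $Q$. They are also asymptotic, and say nothing about the values $K\leq10$ used in the experiments of \cite{cl}.

In \S\ref{sec:model} we state the main theorem, derive its upper bound from Clarkson's method \cite{clarkson}, and prove a counting lemma. In \S\ref{sec:hard} we construct the hard instances. In \S\ref{sec:ext} we allow more general subproblems and treat tilting for functions of binary variables. Open questions are collected in \S\ref{sec:conc}.

\section{Disjunctive cuts with additional coefficients}\label{sec:model}

\subsection{Counting subproblems}
From now on binary variables take the values $\pm1$, which is an affine change of coordinates. Let $\cX=\{-1,1\}^K$. The term indexed by $\chi\in\cX$ and its \emph{value function} are
\begin{align*}
E(\chi)&=\{(\theta,\chi,z):z\in[-1,1]^s,\ \theta\geq Q(\chi,z)\},\\
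\phi_\chi(\pi)&=\min\{Q(\chi,z)-\pi^Tz:z\in[-1,1]^s\}.
\end{align*}
Variables whose cut coefficients are prescribed are understood to have been minimized out. We allow $Q$ to take the value $+\infty$, but it is finite on the whole box in all our lower bounds.

A \emph{cut} is an inequality $\theta\geq\mu^Tx+\pi^Tz+\eta$ that is valid for every term, that is,
\begin{equation}\label{eq:valid}
\mu^T\chi+\eta\leq\phi_\chi(\pi)\qquad\text{for all }\chi\in\cX.
\end{equation}
Given a point $(\hat\theta,\hat x,\hat z)$, the separation problem is to return a cut that it violates, or to report correctly that there is none. An instance has \emph{encoding length} at most $L$ if the point and each vertex of each term can be written with $L$ bits.

\begin{definition}
A \emph{solve} takes a pair $(\chi,\pi)$ and returns $\phi_\chi(\pi)$ together with the lexicographically smallest minimizer, if the term is nonempty. Let $S(K,s,L)$ be the least $q$ such that some randomized algorithm, which accesses $Q$ only through at most $q$ solves, separates correctly with probability at least $2/3$ on every instance of encoding length at most $L$.
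\end{definition}

All other computation is free. If $s=0$, then \eqref{eq:valid} is an explicit linear system after one solve per term. This is the method of \cite{cl}, and it gives $S(K,0,L)\leq2^K$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that for all $K\geq1$, $s\geq1$ and $L\geq(K+s)^C$,
\[
c\,(K+s)\,2^K\ \leq\ S(K,s,L)\ \leq\ (K+s+2)\,2^K+2^{K/2}L^C .
\]
In particular, $S(K,s,L)=\Theta((K+s)2^K)$ if $(K+s)^C\leq L\leq2^{K/(2C)}$.
\end{theorem}

The upper bound is Proposition \ref{prop:upper}. The proof of the lower bound is completed at the end of \S\ref{sec:hard}.

\subsection{Generating a cut by sampling terms}
This subsection applies Clarkson's algorithm \cite{clarkson}, with each term playing the role of one constraint. We include the short analysis to obtain the count of solves.

Let $d=K+s+1$, and write $\gamma=(\mu,\pi,\eta)\in\bR^d$. Standard bounds on LP solutions give a number $H$, with $\log H$ polynomial in $d$ and $L$, such that $(0,0,-H)$ is a cut and the box $[-H,H]^d$ contains a violated cut whenever one exists. Order the vectors $\gamma$ by violation, breaking ties lexicographically. For $A\subseteq\cX$, let $\gamma(A)$ be the largest vector in the box that is valid for the terms in $A$. One solve tests validity for a term, and returns a violated vertex if there is one. By the equivalence of separation and optimization \cite{gls}, computing $\gamma(A)$ takes $|A|\operatorname{poly}(d,L)$ solves.

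\begin{algorithm}[tb]
$A\leftarrow\emptyset$\;
\Repeat{$V=\emptyset$}{
Draw a uniformly random set $U$ of $m=\lceil2^{K/2}\rceil$ terms\;
Compute $\gamma=(\mu,\pi,\eta)=\gamma(A\cup U)$\;
Solve every term at $\pi$, and let $V$ be the set of terms where \eqref{eq:valid} fails\;
$A\leftarrow A\cup V$\;}
Return $\gamma$ if it is violated; otherwise report that no cut is violated\;
\caption{Separation by sampling terms}\label{alg:sample}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm \ref{alg:sample} is correct. With probability at least $2/3$ it uses at most $(d+1)2^K+2^{K/2}\operatorname{poly}(d,L)$ solves.
\end{proposition}
\begin{proof}
If $V=\emptyset$, then $\gamma=\gamma(\cX)$, so the answer is correct. The vector $\gamma(A)$ is the lexicographic optimum of an LP in $d$ variables. Hence each $A$ has a \emph{basis}, a subset $B$ with $|B|\leq d$ and $\gamma(B)=\gamma(A)$.

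Let $B$ be a basis of $\cX$. If $V\cap B=\emptyset$, then $\gamma\leq\gamma(B)=\gamma(\cX)\leq\gamma$ in our order, and so $V=\emptyset$. Also $V\cap A=\emptyset$ before each update. Every round but the last therefore adds a new element of $B$ to $A$, and there are at most $d+1$ rounds.

Next we use the sampling argument of \cite{gw}. Fix $A$ and a set $U'$ of $m+1$ terms. If $\gamma(A\cup(U'\setminus\{\chi\}))$ is invalid for $\chi\in U'$, then $\chi$ lies in every basis of $A\cup U'$. There are at most $d$ such $\chi$. Double counting gives $\mathbb{E}|V|\leq d(2^K-m)/(m+1)\leq d2^{K/2}$ in each round. By Markov's inequality, $|A|\leq3d(d+1)2^{K/2}$ throughout with probability at least $2/3$. \qed
\end{proof}

\subsection{Hidden chains}
We specify instances through their value functions. An affine function $\pi\mapsto\alpha-\beta^T\pi$ with $\beta\in[-1,1]^s$ corresponds to the point $(\alpha,\chi,\beta)$. A minimum of finitely many such functions is the value function of the term generated by these points and the upward $\theta$-direction. The convex hull of all the terms is the epigraph of a polyhedral convex function $Q$. This function has exactly the given terms, because $x=\chi$ defines a face of the box. It is finite on the box if every $\beta\in\{-1,1\}^s$ occurs in every term. The answer to a solve depends only on the affine functions that attain the minimum.

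Let $P$ be a set of size $2^{K-1}$, and let $G$ be a nonempty subset of $(P\times\{-1,1\})^r$. We write its elements as $\omega=((p_j,b_j))_{j=1}^r$, and write $\omega|j$ for the prefix of length $j$. Prefixes of elements of $G$ are called \emph{nodes}, and the length of a node is its \emph{depth}.

\begin{definition}\label{def:chain}
Suppose that we are given a point $(\hat\theta,\hat x,\hat z)$, a base value function $\phi^0_\chi$ for each term, and, for each nonempty node $v$, a set $T_v\subseteq\cX$ and an affine function $h_v$. For a node $v$ of depth $k$, put
\[
\phi^v_\chi=\min\big(\{\phi^0_\chi\}\cup\{h_{v|j}:1\leq j\leq k,\ \chi\in T_{v|j}\}\big).
\]
The instances $\phi^\omega$, $\omega\in G$, form a \emph{hidden chain} of length $r$ if there are maps $p:\cX\to P$ and $g:\bR^s\to\{-1,1\}^r$ such that, for every $\omega\in G$:
\begin{enumerate}
\item[(H1)] If $\chi\in T_{\omega|j}$ and $h_{\omega|j}(\pi)\leq\phi^0_\chi(\pi)$, then $(\chi,\pi)$ \emph{hits level} $j$, meaning that $p(\chi)=p_j$ and $g(\pi)_i=b_i$ for all $i<j$.
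\item[(H2)] A violated cut exists, and every violated cut has $g(\pi)=b$.
\end{enumerate}
\end{definition}

Separation in a hidden chain thus requires guessing a string. Reductions of this kind are familiar in convex optimization \cite{bgp}.

\begin{lemma}\label{lem:count}
In a hidden chain, let $\omega$ be uniform in $G$. An algorithm that makes at most $r2^K/100$ solves outputs a vector $\pi$ with $g(\pi)=b$ with probability at most $(3/4)^r\,2^{Kr}/|G|$. This remains true if, after every solve, the algorithm is told $\omega|j$ for the largest level $j$ hit so far.
\end{lemma}
\begin{proof}
Fix the random bits, and let $q=\lfloor r2^K/100\rfloor$. By (H1), a function $h_{\omega|i}$ can attain the minimum in a solve only if that solve hits level $i$. So the prefixes told to the algorithm determine all the answers. Call a solve a \emph{record} if it increases the largest level hit.

Suppose the algorithm succeeds on $\omega$, with records at levels $j_1<\dots<j_m$. Write down the times of the records, their levels, the signs $b_{j_1},\dots,b_{j_m}$, and the values $p_j$ at the other $r-m$ levels. These data allow us to replay the run. Indeed, a record $(\chi,\pi)$ at level $j$ supplies $p_j=p(\chi)$ and $b_i=g(\pi)_i$ for $i<j$. The rest of $\omega|j$ is written down or comes from earlier records. The output then gives $b$, so the data determine $\omega$.

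The number of successful $\omega$ is therefore at most
\[
\sum_m\binom qm\binom rm2^m|P|^{r-m}\leq|P|^r\sum_m\frac{(4qr/2^K)^m}{(m!)^2}\leq|P|^r\,e^{4\sqrt{qr/2^K}},
\]
where we used $\sum_m t^m/(m!)^2\leq e^{2\sqrt t}$. The right side is at most $2^{Kr}(e^{0.4}/2)^r$, and $e^{0.4}/2<3/4$. \qed
\end{proof}

\section{Two families of hard instances}\label{sec:hard}
A lower bound for $s$ also holds for all larger values. To see this, add variables on which $Q$ does not depend, and give them the value $0$ in $\hat z$. A solve for the new instance is simulated by one solve for the old instance. Deleting the new variables from a violated cut leaves a violated cut.

\subsection{Many additional coefficients}
The first family spends two variables on each link of the chain. Its geometrically decreasing weights follow an idea used for submodular minimization in \cite{cgjs}.

\begin{proposition}\label{prop:dense}
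Let $K\geq1$ and $s=2r$. There is a distribution on instances of encoding length $O(K+s)$ on which any algorithm with at most $r2^K/100$ solves succeeds with probability at most $(3/4)^r$. In these instances $z$ is binary at every vertex of every term, so the disjunctive hull is the convex hull of the binary epigraph.
\end{proposition}
\begin{proof}
Call the additional variables $z,z'\in[-1,1]^r$ and their coefficients $\pi,\pi'$, and put $\rho=\pi-\pi'$. All terms have the base function
\[
\phi^0(\pi,\pi')=\sum_{i=1}^r\min\{-|\pi_i+\pi_i'|,\ 3^{-i}-|\rho_i|\}.
\]
It is generated by the binary points $(z,z')$ with $\theta=\sum_i3^{-i}|z_i-z_i'|/2$. Let $P$ be the set of pairs $\{\chi,-\chi\}$, let $p(\chi)$ be the pair containing $\chi$, and let $G=(P\times\{-1,1\})^r$. Put $T_{\omega|j}=p_j$ and
\begin{equation}\label{eq:hdense}
h_{\omega|j}=\sum_{i<j}(3^{-i}-b_i\rho_i)+(3^{-j}+b_j\rho_j)-\sum_{i>j}(\pi_i+\pi_i')-2\cdot3^{-j}.
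\end{equation}
This function also corresponds to a binary point. Let $g_i$ be the sign of $\rho_i$, with $g_i=1$ if $\rho_i=0$. The point to be separated has $\hat\theta=-6^{-r}$ and all other coordinates zero.

The summand with index $i$ in \eqref{eq:hdense} is at least the summand with index $i$ in $\phi^0$. If $b_i\rho_i\leq0$ for some $i<j$, it is larger by at least $3^{-i}>2\cdot3^{-j}$, and then $h_{\omega|j}>\phi^0$. This proves (H1).

For (H2), put $e_i=3^{-i}-b_i\rho_i$, so that
\[
h_{\omega|j}=\sum_{i<j}e_i-e_j-\sum_{i>j}(\pi_i+\pi_i').
\]
At $\pi_i=-\pi_i'=b_i3^{-i}/2$, the functions $\phi^0$ and $h_{\omega|j}$ all vanish. With $\mu=0$ and $\eta=0$ this gives a violated cut.

Conversely, consider any violated cut. It has $\eta>-6^{-r}$. Averaging \eqref{eq:valid} over a pair $\pm\chi$ removes $\mu$, so $\eta\leq-\sum_i|\pi_i+\pi'_i|$ and $\eta\leq h_{\omega|j}$ for all $j$. It follows that
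\[
e_j\leq\sum_{i<j}e_i-2\eta<\sum_{i<j}e_i+2\cdot6^{-r}.
\]
By induction $e_j<2^j6^{-r}\leq3^{-j}$, and hence $b_j\rho_j>0$ for all $j$. This proves (H2), and Lemma \ref{lem:count} applies. \qed
\end{proof}

\subsection{A single additional coefficient}
We now turn to the main construction.

\begin{theorem}\label{thm:one}
There is a constant $c_0>0$ with the following property. For all large $K$, with $r=\lfloor c_0K\rfloor$, there is a distribution on instances with $s=1$ and encoding length polynomial in $K$ on which any algorithm with at most $r2^K/100$ solves succeeds with probability at most $2(5/6)^r$.
\end{theorem}

Here the secret is a sequence of terms $\omega=(\chi_1,\dots,\chi_r)$. We identify $\cX$ with $P\times\{-1,1\}$ by splitting off the last coordinate. The number $\pi$ in any violated cut will encode the whole sequence, one term on each scale. The term $\chi_k$ will differ from its base function only at values of $\pi$ that already encode $\chi_1,\dots,\chi_{k-1}$.

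The coefficients of $x$ must follow these changes of $\pi$. On scale $k$ they move along an affine function $w_k$ of $x$. This function has to vanish at the earlier terms, so that they reveal nothing about scale $k$. It has to be positive at the later terms, so that they can be hidden. We first construct such functions.

\begin{lemma}\label{lem:design}
There is a constant $c_0>0$ such that the following holds for all large $K$. Let $r=\lfloor c_0K\rfloor$ and $\lambda_k=10^{-k}/\sum_{i=1}^r10^{-i}$. There are a set $G\subseteq\cX^r$ with $|G|\geq\frac12(0.9)^r2^{Kr}$, an integer $\ell=O(\log K)$ and a point $\hat x$, and for each nonempty node $v$ there are two \emph{companions} $\xi_v,\xi'_v\in\cX$ and an affine function $w_v:\bR^K\to\bR$, with the properties below. For $\omega=(\chi_1,\dots,\chi_r)\in G$, the subscript $k$ stands for $\omega|k$.
\begin{enumerate}
\item[(a)] $\hat x=\sum_{k=1}^r\lambda_k(\chi_k+\xi_k+\xi'_k)/3$, and $w_k(\hat x)=0$ for all $k$.
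\item[(b)] $w_k$ vanishes at $\chi_i$, $\xi_i$ and $\xi'_i$ for $i<k$.
\item[(c)] $w_k(\chi_i)\geq1$ for $i>k$, and $w_k(\xi_i),w_k(\xi'_i)\geq1$ for $i\geq k$.
\item[(d)] $w_k$ is determined by $\chi_1,\dots,\chi_{k-1}$ and the first $\ell$ coordinates of $\chi_k$.
\item[(e)] $|w_k|\leq K$ on $\cX$. The point $\hat x$ and the coefficients of $w_k$ are rational, with encoding length polynomial in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard facts, in which $C_1$ is an absolute constant. First, an $N\times m$ matrix of independent uniform signs has least singular value at least $\sqrt N-C_1(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{ver}. Second, let $U\subset\bR^N$ be a finite set containing $0$, and let $\mathcal N(U,t)$ be the number of Euclidean balls of radius $t$ needed to cover it. For a uniform sign vector $y$, Dudley's inequality \cite[Theorem 8.1.3]{ver} gives
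\begin{equation}\label{eq:dudley}
\mathbb{E}\max_{u\in U}|\ip uy|\leq C_1\int_0^\infty\sqrt{\ln\mathcal N(U,t)}\,dt .
\end{equation}

\emph{Companions.} Let $\ell$ be the least integer that is at least $648\ln(100K)$ and has the parity of $K$. Write $K=\ell+2N$, so that $N\geq K/3$ for large $K$. Split each term into blocks $\chi_i=(\sigma_i,y_i,y_i')$ of lengths $\ell,N,N$.

For vectors $a_1,\dots,a_r\in\{-1,1\}^N$, call $(\chi_1,\dots,\chi_i)$ \emph{regular} if the Gram matrices of $(a_1,\dots,a_r,y_1,\dots,y_i)$ and of $(a_1,\dots,a_r,y_1',\dots,y_i')$ have least eigenvalue at least $N/4$. Prefixes of a regular sequence are regular. Suppose that $c_0$ is small. By the first fact and averaging, we can fix $a_1,\dots,a_r$ so that a uniform element of $\cX^r$ fails to be regular with probability at most $\delta=4e^{-c_1N}$, where $c_1>0$ is absolute. In particular the empty sequence is regular. Put
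\[
\xi_k=(-\sigma_k,-y_k,a_k),\qquad\xi_k'=(\mathbf 1,a_k,-y_k').
\]
Then $\chi_k+\xi_k+\xi_k'=(\mathbf 1,a_k,a_k)$. So the formula in (a) defines a point $\hat x$ that does not depend on $\omega$.

\emph{The affine functions.} Put
\[
\alpha_{ki}=3\ip{\sigma_k}{\sigma_i}/\ell,\qquad\beta_k=3\ip{\sigma_k}{\mathbf 1}/\ell,\qquad\kappa_k=\sum_{i>k}\lambda_i/\lambda_k\leq1/9 .
\]
Suppose that $(\chi_1,\dots,\chi_{k-1})$ is regular. Let $u_k$ be the unique vector in the span of $a_1,\dots,a_r,y_1,\dots,y_{k-1}$ with
\[
\ip{u_k}{y_i}=\alpha_{ki}-2\quad(i<k),\qquad\ip{u_k}{a_i}=\beta_k\quad(i\leq r).
\]
Let $u_k'$ be the unique vector in the span of $a_1,\dots,a_r,y'_1,\dots,y'_{k-1}$ with
\[
\ip{u'_k}{y'_i}=1\quad(i<k),\qquad
\ip{u_k'}{a_i}=\begin{cases}-3&i<k,\\-3-3\kappa_k&i=k,\\0&i>k.\end{cases}
\]
Define $\bar w_k(\sigma,y,y')=1-3\ip{\sigma_k}{\sigma}/\ell+\ip{u_k}y+\ip{u_k'}{y'}$ and $w_k=2\bar w_k$. Then (d) holds, and for all $i$,
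\begin{equation}\label{eq:three}
\begin{aligned}
\bar w_k(\chi_i)&=1-\alpha_{ki}+\ip{u_k}{y_i}+\ip{u_k'}{y_i'},\\
\bar w_k(\xi_i)&=1+\alpha_{ki}-\ip{u_k}{y_i}+\ip{u_k'}{a_i},\\
\bar w_k(\xi_i')&=1-\ip{u_k'}{y_i'}.
\end{aligned}
\end{equation}
These values vanish for $i<k$, which is (b). Their mean is $1+\ip{u_k'}{a_i}/3$. It equals $-\kappa_k$ for $i=k$ and $1$ for $i>k$. Hence $\bar w_k(\hat x)=-\lambda_k\kappa_k+\sum_{i>k}\lambda_i=0$, which completes (a).

\emph{The set $G$.} Call the empty sequence admissible. Call $(\chi_1,\dots,\chi_i)$ admissible if it is regular, its prefix of length $i-1$ is admissible, and
\begin{gather}
|\alpha_{ik}|\leq1/6\quad(k<i),\qquad r\beta_i^2+\sum_{k<i}\alpha_{ik}^2\leq900\,r/\ell,\label{eq:adm1}\\
|\ip{u_k}{y_i}|\leq1/6,\qquad|\ip{u'_k}{y'_i}|\leq1/6\qquad(k\leq i).\label{eq:adm2}
\end{gather}
Let $G$ consist of the admissible sequences of length $r$. For these, the values in \eqref{eq:three} are at least $1/2$ when $i>k$. Since $\alpha_{kk}=3$, we also have $\bar w_k(\xi_k)\geq1-1/6-3\kappa_k\geq1/2$ and $\bar w_k(\xi_k')\geq5/6$. This is (c).

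\emph{The size of $G$.} Fix an admissible sequence of length $i-1$, and draw $\chi_i$ uniformly. By Hoeffding's inequality, the first part of \eqref{eq:adm1} fails with probability at most $2re^{-\ell/648}\leq1/50$. The left side of the second part has mean at most $18r/\ell$, so that part also fails with probability at most $1/50$.

Now fix $\sigma_i$ satisfying \eqref{eq:adm1}. This determines $u_k$ and $u_k'$ for all $k\leq i$, while $y_i$ and $y_i'$ are still uniform. Put $u_0=u_0'=0$ and $\beta_0=0$, and let $0\leq k<m\leq i$. The vector $u_m-u_k$ lies in the span of $a_1,\dots,a_r,y_1,\dots,y_{m-1}$. By regularity, its squared norm is at most $4/N$ times the sum of its squared inner products with these vectors. The inner products are:
\begin{itemize}
\item $\beta_m-\beta_k$ with each $a_j$, and $\alpha_{mj}-\alpha_{kj}$ with $y_j$ for $j<k$. By \eqref{eq:adm1}, their squares sum to at most $3600r/\ell$.
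\item $\alpha_{mj}-2-\ip{u_k}{y_j}$ with $y_j$ for $k\leq j<m$. Each is at most $7/3$ in absolute value, because \eqref{eq:adm2} holds at step $j<i$.
\end{itemize}
The same reasoning applies to $u_m'-u_k'$. Its inner product with $a_j$ is zero unless $k\leq j\leq m$. In absolute value, it is at most $1/3$ for $j=k$ and at most $10/3$ otherwise. Its inner product with $y_j'$ is zero for $j<k$, and at most $7/6$ in absolute value for $k\leq j<m$. With $\tau^2=14400\,r/N$, we obtain
\begin{equation}\label{eq:incr}
\|u_m-u_k\|^2,\ \|u'_m-u'_k\|^2\ \leq\ \tau^2\Big(\frac{m-k}r+\frac1\ell\Big).
\end{equation}

Let $U$ be $\{u_0,\dots,u_i\}$ or $\{u_0',\dots,u_i'\}$. Always $\mathcal N(U,t\tau)\leq r+1$. If $t^2\geq2/\ell$, then grouping the indices into intervals of length $t^2r/2$ and using \eqref{eq:incr} gives $\mathcal N(U,t\tau)\leq1+2/t^2$. If $t\geq2$, one ball suffices. The integral in \eqref{eq:dudley} is therefore at most
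\[
\tau\sqrt{2\ln(r+1)/\ell}+\tau\int_0^2\sqrt{\ln(1+2/t^2)}\,dt=O(\tau)=O(\sqrt{c_0}).
\]
For small $c_0$, Markov's inequality shows that each of the two families of conditions in \eqref{eq:adm2} fails with probability at most $1/50$.

Let $A_i$ be the probability that a uniform sequence of length $i$ is admissible. We have shown that $A_i\geq0.9A_{i-1}-\delta$. Hence $A_r\geq0.9^r-10\delta\geq\frac12(0.9)^r$, for small $c_0$ and large $K$.

Finally, \eqref{eq:incr} with $k=0$ shows that all $u_m$ and $u_m'$ have bounded norm, so $|w_m|=O(\sqrt K)$ on $\cX$. These vectors are obtained from nonsingular rational linear systems of polynomial size. This gives (e). \qed
\end{proof}

We next place the nodes on the $\pi$-axis. Let $n_\ell(\chi)\in\{0,\dots,2^\ell-1\}$ encode the first $\ell$ coordinates of $\chi$ in binary, and let $n_K(\chi)\in\{0,\dots,2^K-1\}$ encode all of them. Put
\[
t(\chi)=(8K)^{n_\ell(\chi)}\big(2^K+n_K(\chi)\big).
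\]
These are distinct positive integers. Two of them differ by a factor of at least $4K$ unless the first $\ell$ coordinates agree. Let $\bar t$ be the largest, and put
\[
R=6K\bar t^{\,2},\qquad\eps=1/(20R^3).
\]
Since $2^\ell$ is polynomial in $K$, so is $\log(1/\eps)$. For a node $v=(\chi_1,\dots,\chi_k)$, with $t_i=t(\chi_i)$, define
\begin{equation}\label{eq:Lambda}
\pi_v=\sum_{i=1}^k\eps^it_i^2,\qquad
\Lambda_v(\pi,x)=\sum_{i=1}^k\eps^i\Big(\eps^it_i+\frac{\pi-\pi_{v|i-1}}{t_i}\Big)w_{v|i}(x).
\end{equation}
The function $\Lambda_v$ is affine in each of its two arguments. The violated cut of instance $\omega$ will be
\begin{equation}\label{eq:cut}
\theta\geq\Lambda_\omega(\pi_\omega,x)+\pi_\omega z .
\end{equation}
The base functions must allow all these cuts at once. The next lemma provides the comparisons needed for this.

\begin{lemma}\label{lem:curve}
Let $v$ be a node of depth $k\geq0$, and let $x\in\cX$.
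\begin{enumerate}
\item[(i)] If a node $v'$ extends $v$, then $0\leq\pi_{v'}-\pi_v\leq R\eps^{k+1}$, and for all $\pi$,
\[
|\Lambda_{v'}(\pi,x)-\Lambda_v(\pi,x)|\leq R\eps^{k+1}\big(\eps^{k+1}+|\pi-\pi_v|\big).
\]
\item[(ii)] If $\omega\in G$ first differs from $v$ at level $j\leq k$, and $w_{v|j}(x)\geq1$, then $|\pi_\omega-\pi_v|\leq R\eps^j$ and
\[
\Lambda_v(\pi_\omega,x)-\Lambda_\omega(\pi_\omega,x)\geq2R^2\eps^{2j+1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $0\leq\pi_{v'}-\pi_v\leq2\bar t^{\,2}\eps^{k+1}$, and the same holds for every node between $v$ and $v'$. For $i>k$, summand $i$ of $\Lambda_{v'}$ is therefore at most $K\eps^i(3\bar t^{\,2}\eps^{k+1}+|\pi-\pi_v|)$ in absolute value. Summing over $i$ gives the claim.

(ii) By (i), the numbers $\pi_\omega$, $\pi_v$, $\pi_{\omega|j}$ and $\pi_{v|j}$ all lie in an interval of length $R\eps^j$. Let $t$ and $t'$ be the values of $t(\cdot)$ at the $j$th entries of $v$ and $\omega$. Put $w=w_{v|j}(x)$ and $w'=w_{\omega|j}(x)$.

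The summands with index below $j$ cancel. We have $\pi_\omega-\pi_{\omega|j-1}=\eps^jt'^2+e$ with $0\leq e\leq R\eps^{j+1}$. So the summands with index $j$ contribute
\[
\eps^{2j}D+\eps^je\Big(\frac wt-\frac{w'}{t'}\Big),\qquad\text{where}\quad D=\Big(t+\frac{t'^2}t\Big)w-2t'w'.
\]
If the two entries agree in their first $\ell$ coordinates, then $w=w'$ by Lemma \ref{lem:design}(d), and $D=(t-t')^2w/t\geq1/R$. Otherwise $t+t'^2/t=t'(t/t'+t'/t)\geq4Kt'$, and $D\geq2Kt'\geq1/R$.

The term involving $e$ is at most $R^2\eps^{2j+1}$ in absolute value. By (i) applied to $v|j$ and to $\omega|j$, the summands with index above $j$ contribute at most $2R^2\eps^{2j+1}$ in absolute value to each of $\Lambda_v$ and $\Lambda_\omega$. The difference is thus at least $\eps^{2j}/R-5R^2\eps^{2j+1}=15R^2\eps^{2j+1}$. \qed
\end{proof}

For a node $v$ of depth $k\geq1$, define its \emph{window}
\[
J_v=\{\pi:|\pi-\pi_v|\leq5R\eps^{k+1}\}.
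\]
The window of the empty node is $\bR$. By Lemma \ref{lem:curve}(i), each window lies in that of its parent. If two nodes of depth $k$ first differ at level $j$, their centers are at least $\eps^j-R\eps^{j+1}>10R\eps^{k+1}$ apart, so their windows are disjoint. The nodes whose windows contain a given $\pi$ are therefore the prefixes of one node. Let $g(\pi)$ list the last coordinates of the entries of that node, padded with ones to length $r$. Let $p(\chi)$ be the first $K-1$ coordinates of $\chi$.

\begin{proof}[of Theorem \ref{thm:one}]
For $x\in\cX$, let $\phi^0_x(\pi)$ be the minimum of the following functions:
\begin{enumerate}
\item[(B0)] $1-|\pi|$;
\item[(B1)] $\Lambda_v(\pi,x)+2R\eps^{k+1}\big(2R\eps^{k+1}-|\pi-\pi_v|\big)$, for each node $v$ of depth $k\geq1$ such that $(v,x)$ is a node;
\item[(B2)] $\Lambda_v(\pi,x)$, for each node $v$ that has $x$ as a companion;
\item[(B3)] $\Lambda_v(\pi,x)-\eps^{r+1}|\pi-\pi_v|$, for each $v\in G$ that has $x$ as a companion.
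\end{enumerate}
For $v=(\chi_1,\dots,\chi_k)$, let $T_v=\{\chi_k\}$ and $h_v(\pi)=\Lambda_v(\pi,\chi_k)$. The point to be separated is $(\hat\theta,\hat x,0)$, where $\hat\theta=-\lambda_r\eps^{2r+2}$. Neither this point nor the base functions depend on the secret.

Each listed function is a minimum of at most two affine functions. The slopes are $\pm1$ in (B0), and at most $2K\eps+2R\eps^2<1$ in absolute value elsewhere. All coefficients have polynomial encoding length. So we have defined instances of polynomial encoding length, with $Q$ finite on the box. We show that they form a hidden chain.

\emph{Condition (H1).} This is immediate at level $1$. Let $(v,x)$ be a node, where $v$ has depth $k\geq1$, and let $\pi\notin J_v$. By Lemma \ref{lem:curve}(i), $h_{(v,x)}(\pi)$ exceeds the function (B1) of $v$ by at least
\[
R\eps^{k+1}\big(|\pi-\pi_v|-(4R+1)\eps^{k+1}\big)>0 .
\]
Hence $h_{(v,x)}(\pi)\leq\phi_x^0(\pi)$ forces $\pi\in J_v$. The first $k$ entries of $g(\pi)$ are then the signs of $v$, as required.

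\emph{A violated cut exists.} Fix $\omega\in G$ and $x\in\cX$. We check that every function in the definition of $\phi^\omega_x$ is at least $\Lambda_\omega(\pi_\omega,x)$ at $\pi=\pi_\omega$.

For (B0), Lemma \ref{lem:curve}(i) at the empty node gives $0\leq\pi_\omega\leq R\eps$ and $|\Lambda_\omega(\pi_\omega,x)|\leq2R^2\eps^2$. This suffices, since $R\eps\leq1/20$. For $h_{\omega|k}$ we have equality, by Lemma \ref{lem:design}(b).

Consider one of (B1)--(B3) for a node $v$ of depth $k$, and suppose first that $v$ is a prefix of $\omega$. In (B2) and (B3) we again have equality. In (B1), the term added to $\Lambda_v$ is at least $2R^2\eps^{2k+2}$. By Lemma \ref{lem:curve}(i), this is at least $\Lambda_\omega(\pi_\omega,x)-\Lambda_v(\pi_\omega,x)$.

Suppose instead that $v$ and $\omega$ first differ at level $j\leq k$. Apply Lemma \ref{lem:design}(c) to an element of $G$ that extends $(v,x)$ in case (B1), or $v$ in the other cases. It gives $w_{v|j}(x)\geq1$. The term added to $\Lambda_v$ is at least $-2R\eps^{k+1}\cdot R\eps^j\geq-2R^2\eps^{2j+1}$, so Lemma \ref{lem:curve}(ii) gives the required inequality.

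Thus \eqref{eq:cut} is a cut. By Lemma \ref{lem:design}(a), its right side at $(\hat x,0)$ equals $0>\hat\theta$.

\emph{Every violated cut reveals $\omega$.} Let $x$ be $\chi_k$ or a companion of $\omega|k$. Using $h_{\omega|k}$ or (B2), and then Lemma \ref{lem:design}(b), we get
\[
\phi_x^\omega(\pi)\leq\Lambda_{\omega|k}(\pi,x)=\Lambda_\omega(\pi,x)\qquad\text{for all }\pi .
\]
For the two companions of $\omega$ itself, (B3) lowers this bound by $\eps^{r+1}|\pi-\pi_\omega|$. Add the inequalities \eqref{eq:valid} for these $3r$ terms with weights $\lambda_k/3$. By Lemma \ref{lem:design}(a), the terms average to $\hat x$, and $\Lambda_\omega(\pi,\hat x)=0$. So every cut satisfies
\begin{equation}\label{eq:peak}
\mu^T\hat x+\eta\leq-\tfrac23\lambda_r\eps^{r+1}|\pi-\pi_\omega| .
\end{equation}
For a violated cut the left side exceeds $\hat\theta$, which gives $|\pi-\pi_\omega|<\frac32\eps^{r+1}$. Hence $\pi\in J_\omega$ and $g(\pi)=b$. This completes (H2).

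By Lemma \ref{lem:count}, the success probability is at most $2(3/4)^r/0.9^r=2(5/6)^r$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
The upper bound follows from Proposition \ref{prop:upper}, since $L\geq K+s$. If $K+s$ is large, the lower bound follows from Theorem \ref{thm:one} when $K\geq s$, and from Proposition \ref{prop:dense} with $r=\lfloor s/2\rfloor$ when $s>K$. In both cases we add idle variables as needed. For the finitely many remaining pairs $(K,s)$, at least one solve is needed to distinguish $Q\equiv1$ from $Q\equiv-1$ at $\hat\theta=0$. So it suffices to decrease $c$. \qed
\end{proof}

\begin{remark}
A small violation is unavoidable in Theorem \ref{thm:one}. For $\hat x$ and $\hat z$ in the box and finite $Q$, the best violation with a fixed $\pi$ is a concave, $2$-Lipschitz function of $\pi$. It can be evaluated with $2^K$ solves. If $\pi$ is confined to an interval of constant length, ternary search therefore finds a cut within $\delta$ of the best violation with $O(2^K\log(1/\delta))$ solves.
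\end{remark}

\section{Extension: general subproblems and tilting}\label{sec:ext}
An algorithm might also evaluate $Q$ at a fractional point, fix only some variables, or add cuts to its subproblems. To cover these operations, let a \emph{general subproblem} be the minimization of $Q+f$, where $f$ is any polyhedral convex function whose domain is a nonempty subset of the box. An answer consists of a minimizer and an affine minorant of $Q$ that certifies it. That is, the minorant is tight at the minimizer, and the minimizer also minimizes the sum of the minorant and $f$. The oracle may return any such pair.

\begin{proposition}\label{prop:general}
Consider a hidden chain in which every term is finite on $[-1,1]^s$. One can choose the functions $Q$ with these terms, and their oracles, so that the bound of Lemma \ref{lem:count} holds for algorithms that use at most $r2^K/100-r$ general subproblems. In particular, this applies to Proposition \ref{prop:dense} and Theorem \ref{thm:one}.
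\end{proposition}
\begin{proof}
For a node $v$, let $Q^v_\chi(z)$ be the convex function whose value function is $\phi^v_\chi$. Choose $M$ larger than all the values $|Q_\chi^v(z)|$, and put
\[
Q^v(x,z)=\max\Big\{-M,\ \max_{\chi\in\cX}\big[Q^v_\chi(z)-4M(K-\chi^Tx)\big]\Big\}.
\]
This function is polyhedral and convex, and $Q^v(\chi,z)=Q^v_\chi(z)$. Instance $\omega$ uses $Q^\omega$. The piece indexed by $\chi$ can attain the maximum only if $K-\chi^Tx<1/2$. At any point of the box, this holds for at most one $\chi$.

For each $v$ and $f$, fix an answer for $Q^v+f$. By the rule for subgradients of a maximum, we may take its minorant to be a convex combination of $-M$ and a single function
\[
\phi^v_\chi(\pi)+\pi^Tz-4M(K-\chi^Tx).
\]
Say that this answer \emph{survives} to an extension $v'$ of $v$ if $\phi^{v'}_\chi(\pi)=\phi^v_\chi(\pi)$. In that case the minorant is also a minorant of $Q^{v'}$. Since $Q^{v'}\leq Q^v$, the answer is then correct for $Q^{v'}$. The oracle of instance $\omega$ returns the answer of the shortest prefix of $\omega$ whose answer survives to $\omega$.

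We simulate this oracle in the setting of Lemma \ref{lem:count}. Let $v'$ be the prefix told so far. Find the shortest prefix $v$ of $v'$ whose answer survives to $v'$. The answers of shorter prefixes do not survive to $\omega$ either. Make the solve $(\chi,\pi)$ associated with the answer of $v$. If a longer prefix is told, start again. Otherwise (H1) shows that the answer survives to $\omega$, and it is the oracle's answer. There are at most $r$ restarts in the whole run. Thus $q$ general subproblems are simulated by $q+r$ solves. \qed
\end{proof}

In Theorem \ref{thm:one}, a user who knows that $z$ is binary can avoid the bound by enumerating $z$ and accepting a cut from the finer disjunction. Our last result concerns purely binary problems and allows any inequality that is valid for the binary points. Suppose that the coefficients outside $I$ must be a multiple $\pi\mathbf c$ of a given vector $\mathbf c$. For a prescribed $\pi$, choosing the remaining coefficients is an $I$-sparse tilting in the sense of \cite{cl}, and costs $2^K$ subproblems. Choosing $\pi$ as well costs a factor of order $K$ more.

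\begin{corollary}
For all large $K$ there are an integer $m$ polynomial in $K$, a vector $\mathbf c\in\bR^m$, a point, and a family of polyhedral convex functions $\tilde Q$ on $[-1,1]^{K+m}$ with the following properties.
\begin{enumerate}
\item For each $\tilde Q$, the point violates an inequality $\theta\geq\mu^Tx+\pi\,\mathbf c^Ty+\eta$ that is valid for the disjunction on $x\in\cX$.
\item Finding, with probability $2/3$, a violated inequality of this form that is valid for the epigraph of $\tilde Q$ over $\{-1,1\}^{K+m}$ takes $\Omega(K2^K)$ general subproblems in the worst case.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the instances of Theorem \ref{thm:one}, with $Q$ as in Proposition \ref{prop:general}. Let $\mathbf c_i=2^{i-1}/(2^m-1)$ and $\tilde Q(x,y)=Q(x,\mathbf c^Ty)$. The point is $(\hat\theta,\hat x,0)$. The first claim follows from \eqref{eq:cut}. A general subproblem for $\tilde Q$ with function $f$ reduces to one for $Q$ with function $(x,z)\mapsto\min\{f(x,y):\mathbf c^Ty=z\}$.

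For binary $y$, the values $\mathbf c^Ty$ form a grid in $[-1,1]$ that contains $\pm1$ and has spacing $2/(2^m-1)$. Consider a violated inequality that is valid at the binary points. By (B0), $\mu^T\chi+\eta+|\pi|\leq1$ for all $\chi$. The same holds at $\hat x$, and $\mu^T\hat x+\eta>\hat\theta\geq-1$, so $|\pi|\leq2$.

The functions $Q(\chi,\cdot)$ have Lipschitz constant $2^{\operatorname{poly}(K)}$, because their vertices have polynomial encoding length. For a suitable polynomial $m$, lowering $\eta$ by $|\hat\theta|$ therefore makes the inequality valid for all $z\in[-1,1]$. Now \eqref{eq:peak} gives $|\pi-\pi_\omega|<3\eps^{r+1}$, so $g(\pi)=b$. Proposition \ref{prop:general} completes the proof. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}
In the oracle model, exact separation at a constant number of subproblems per term depends on fixing every coefficient outside the disjunction. Freeing $s\geq1$ of them raises the worst-case cost per term to order $K+s$. Sampling attains this order for the encoding lengths in Theorem \ref{thm:main}.

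Two questions remain. First, our instances for $s=1$ use a large polynomial number of bits, and we do not know the cost per term at lower precision. Second, suppose that the $s$ additional variables are binary and that any violated inequality valid for \eqref{eq:E} is acceptable in place of a violated cut. In the same range of encoding lengths, the cost per term is then $\Omega(s)$ by Proposition \ref{prop:dense}, and $O(\min\{2^s,K+s\})$ by enumeration or sampling. These bounds agree for bounded $s$ and for $s=\Omega(K)$, but leave a gap in between.

\end{document}
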